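# The Range of the Geometric Law for First Hitting Times of Threshold Exceedances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first time $T_n^*$ at which a stationary sequence exceeds a high threshold. We assume that $T_n^*/m_n$ has a standard exponential limit for some $m_n\to\infty$, as it does when the extremal index is positive. The question is how far into the tail $P\{T_n^*=j\}$ stays asymptotically equivalent to a geometric probability with a suitable parameter. We give an integral test that uses the dependence at a single lag $cm_n$, where $0<c<\ln2$. Let $\alpha$, $r$ and $\phi$ be the strong mixing, maximal correlation and uniform mixing coefficients at this lag. If $t_n\ge1$ and one of $e^{t_n}\alpha$, $e^{t_n/2}r$, $t_n\phi$ tends to zero, the equivalence holds uniformly from some $j_n=o(m_n)$ down to tail probabilities $e^{-t_n}$. Counterexamples show that $\ln2$ is the best constant and that, for polynomial mixing rates, the three ranges are sharp to first order. They also show that no strictly positive bound on the uniform mixing rate guarantees the equivalence for all large $j$. This corrects and extends a theorem of Markovich (2017).

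**Keywords:** first hitting time; exceedance over threshold; extremal index; local limit theorem; mixing; large deviations.

## 1 Introduction

Consider a stationary sequence $\{X_i\}_{i\ge1}$ with partial maxima $M_j$, where $M_0=-\infty$, and thresholds $u_n$ such that $0<\rho_n=P\{X_1>u_n\}\to0$. The first hitting time is
$$T_n^*=\min\{j\ge1:X_j>u_n\}.$$
By stationarity,
$$P\{T_n^*=j\}=P\{M_{j-1}\le u_n\}-P\{M_j\le u_n\}=P\{X_1>u_n,\ X_2\le u_n,\dots,X_j\le u_n\},\tag{1}$$
so these probabilities do not increase with $j$.

In network sampling, $T_n^*$ counts the steps needed to find a node of large degree. Its far tail is the risk that a long search finds none. This risk is small, so an approximation to it is useful only if the relative error is small.

**Definition 1** (Leadbetter et al., 1983). The sequence has extremal index $\theta$ if, for every $\tau>0$, some levels $v_N$ satisfy $NP\{X_1>v_N\}\to\tau$ and $P\{M_N\le v_N\}\to e^{-\theta\tau}$.

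Our basic assumption is that, for some $m_n\to\infty$,
$$P\{T_n^*>xm_n\}\to e^{-x},\qquad x>0.\tag{2}$$
If $\theta>0$, it holds with $m_n=1/(\theta\rho_n)$. Indeed, for $N=\lfloor xm_n\rfloor$ and $\tau=x/\theta$,
$$|P\{M_N\le u_n\}-P\{M_N\le v_N\}|\le N|\rho_n-P\{X_1>v_N\}|\to0.$$
It also holds, with suitable $m_n$, for every strongly mixing sequence (Abadi and Saussol, 2011, Theorem 7, applied to the exceedance indicators).

Markovich (2017, Theorem 2) states a local form of (2). Under conditions of uniform mixing type, based on the coefficient of Ferro and Segers (2003), and with $\rho_n\sim\tau/n$, the assertion is that
$$\left|\frac{P\{T_n^*=j\}}{\psi_{j-1}(n)}-1\right|<\varepsilon,\qquad \psi_{j-1}(n)=\frac{\theta^2\rho_n^2(1-\rho_n)^{\theta(j-1)}}{1-(1-\rho_n)^\theta},\tag{3}$$
for all large $n$ and all large $j$. Without an upper limit on $j$, this fails even for a 1-dependent sequence (Proposition 6). The parameter of the geometric law has to be adjusted, and the range of $j$ has to be determined.

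**Definition 2.** Assume (2) and let $1\le t_n\le\infty$. We call $T_n^*$ *geometric to depth $t_n$* if there are $\lambda_n\sim1/m_n$ and $j_n=o(m_n)$ such that
$$\sup_{j_n\le j\le t_n/\lambda_n}\left|\frac{P\{T_n^*=j\}}{\lambda_ne^{-\lambda_nj}}-1\right|\to0.\tag{4}$$

The closest earlier results are as follows. Auer and Zweimüller (2023) showed, for ergodic systems, that an exponential limit on the scale $1/\rho_n$ implies its local form when $j\rho_n$ stays in a compact subset of $(0,\infty)$. Under strong mixing, Abadi and Saussol (2011) approximate $P\{T_n^*>j\}$ with an absolute error bound, which is at least $\sqrt{\rho_n}$. For cylinder sets under uniform mixing, Abadi (2004) and Abadi et al. (2021) give bounds that decay in $j$. The bound of Abadi et al. yields a vanishing relative error only for $j=o(\rho_n^{-2})$ at best, whatever the mixing rate. Davis et al. (2020) and Shaabanian (2024) treat longer times under polynomial uniform mixing, but for the logarithm of the tail. Relative error bounds for the whole tail are known for 1-dependent sequences (Haiman, 1999; Amărioarei, 2012) and under spectral assumptions on a transfer operator (Keller, 2012).

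We use a coefficient that interpolates between strong and uniform mixing. Let $\mathcal F_{k,l}$ be generated by the events $\{X_i>u_n\}$, $k\le i\le l$, and put
$$\nu_n(q,t)=\sup\frac{|P(A\cap B)-P(A)P(B)|}{\max\{P(A),e^{-t}\}},\qquad 0\le t\le\infty.$$
The supremum runs over $k\ge1$, $A\in\mathcal F_{1,k}$ with $P(A)>0$, and $B\in\mathcal F_{k+q,\infty}$. Then $\alpha_n(q)=\nu_n(q,0)$ and $\phi_n(q)=\nu_n(q,\infty)$ are the strong and uniform mixing coefficients of the exceedances. Let $r_n(q)$ be the supremum over $k$ of the maximal correlation between the same $\sigma$-fields. These three quantities are bounded by the usual coefficients $\alpha(q)$, $\phi(q)$ and $r(q)$ of $\{X_i\}$.

The function $\nu_n$ is nonincreasing in $q$ and nondecreasing in $t$. Directly from the definition, for $v\ge0$,
$$\nu_n(q,t+v)\le e^v\nu_n(q,t),\qquad \nu_n(q,t)\le\min\{e^t\alpha_n(q),\ e^{t/2}r_n(q),\ \phi_n(q)\}.\tag{5}$$

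Our main result is that, under (2), $T_n^*$ is geometric to depth $t_n$ whenever $\int_0^{t_n}\nu_n(\lfloor cm_n\rfloor,t)\,dt\to0$ for some $0<c<\ln2$. For $\theta>0$ and $\rho_n=1/n$, this reaches times of order $n^2$ under exponential strong mixing, and exponentially long times under exponential uniform mixing.

The usual blocking argument discards short gaps between blocks, and the errors caused by exceedances in those gaps accumulate. We avoid this by an exact expansion in the parities of the numbers of blocks that contain an exceedance. The lag can then be any fixed fraction less than one of the median of $T_n^*$.

Section 2 contains the main theorem and Section 3 the converse results. Examples follow in Section 4 and conclusions in Section 5. The Appendix contains the proofs.

## 2 Distribution and moments of the first hitting time

Put $H_n(j)=-\ln P\{T_n^*>j\}$.

**Theorem 1.** *Assume (2). Fix $0<c<\ln2$, put $q_n=\lfloor cm_n\rfloor$, and suppose that $\alpha_n(q_n)\to0$. Then there are $\lambda_n\sim1/m_n$ and positive integers $j_n=o(m_n)$ with the following properties.*

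*(i) Relation (4) holds for every sequence $1\le t_n\le\infty$ such that*
$$\int_0^{t_n}\nu_n(q_n,t)\,dt\to0.\tag{6}$$

*(ii) If $\nu_n(q_n,t_n)\to0$, then*
$$P\{T_n^*=j\mid T_n^*\ge j\}\sim1/m_n$$
*uniformly over $j\ge j_n$ with $P\{T_n^*\ge j\}\ge e^{-t_n}$.*

*(iii) There are $\varepsilon_n\to0$ and constants $C,\delta>0$, the constants depending only on $c$, such that for large $n$ and every $j\ge0$ with $\nu_n(q_n,H_n(j))\le\delta$, the value $H_n(j)$ is finite and*
$$|H_n(j)-\lambda_nj|\le\varepsilon_n+C\int_0^{H_n(j)}\nu_n(q_n,t)\,dt.\tag{7}$$

The proof identifies $\lambda_n$. Divide time into blocks of length $q_n$. Let $\pi_i$ be the expectation of $(-1)^{K_i}$, where $K_i$ counts those of the first $i$ blocks that contain an exceedance. Then $e^{\lambda_nq_n}$ is the unique zero near $e^c$ of
$$\Psi_n(\zeta)=1-\sum_{i\ge1}\pi_{i-1}(\zeta/2)^i.\tag{8}$$
For 1-dependent sequences, Haiman (1999) obtained the decay rate as a zero of a series built from run probabilities, and Pitman and You (2021) related runs to the generating function of counts. We use parities because the weights $2^{-i}$ in (8) also damp the mixing errors.

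The first corollary is immediate from (5) and (6).

**Corollary 2.** *Assume (2), and let $q_n=\lfloor cm_n\rfloor$ with $0<c<\ln2$. Then $T_n^*$ is geometric to depth $t_n\in[1,\infty)$ under any one of the conditions*
$$e^{t_n}\alpha_n(q_n)\to0,\qquad e^{t_n/2}r_n(q_n)\to0,\qquad t_n\phi_n(q_n)\to0.$$

Under uniform mixing, the conditional form of (3) needs neither an upper limit on $j$ nor a mixing rate.

**Corollary 3.** *Let $\theta>0$ and suppose that $\phi_n(\lfloor c/(\theta\rho_n)\rfloor)\to0$ for some $0<c<\ln2$. For any positive integers $i_n$ with $\phi_n(i_n)\to0$,*
$$\sup_{j\ge i_n}\left|\frac{P\{T_n^*=j\mid T_n^*\ge j\}}{\theta\rho_n}-1\right|\to0,$$
*and $j_n$ may be replaced by $\min(i_n,j_n)$ in Theorem 1(i). Moreover, $E(T_n^*)^k\sim k!\,(\theta\rho_n)^{-k}$ for each integer $k\ge1$.*

**Remark 1.** For $\theta>0$ we have $\psi_{j-1}(n)\sim\theta\rho_n(1-\rho_n)^{\theta j}$ uniformly in $j$. Suppose that (4) holds and $j_n\le J_n\le t_n/\lambda_n$. Then the ratio in (3) tends to one uniformly on $[j_n,J_n]$ if and only if
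$$J_n\big(\lambda_n+\theta\ln(1-\rho_n)\big)\to0.$$

**Remark 2.** Time reversal does not change the law of $T_n^*$. Theorem 1 therefore remains true if $\nu_n$ is defined with $P(B)$ in place of $P(A)$ in the denominator.

## 3 Sharpness of the range and of the lag

In this section $u_n$ is the $(1-1/n)$-quantile of $X_1$. The sequences constructed have continuous marginals and extremal index one, so (2) holds with $m_n=n$. A failure of Definition 2 means that no choice of $\lambda_n\sim1/n$ and $j_n=o(n)$ gives (4).

**Theorem 4.** *Let $a:[1,\infty)\to(0,\infty)$ be nonincreasing with limit zero, and let $t_n\to\infty$ be finite numbers. Fix $K>2\ln2$ and $0<\chi<1-(2\ln2)/K$. In each of the following cases there is a stationary sequence, with continuous marginal and $\theta=1$, which satisfies the stated mixing bound for all $q\ge1$ and for which $T_n^*$ is not geometric to depth $t_n$:*

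*(i) $\alpha(q)\le a(q)$, provided $\limsup e^{\chi t_n}a(Kn)>0$;*

*(ii) $r(q)\le a(q)$, provided $\limsup e^{\chi t_n/2}a(Kn)>0$;*

*(iii) $\phi(q)\le a(q)$, provided $\limsup t_na(Kn)>0$.*

By (iii), no strictly positive bound on $\phi$, however fast it decays, guarantees infinite depth.

The median of $T_n^*$ is asymptotic to $m_n\ln2$. The next result shows that this is exactly the critical lag in Theorem 1.

**Theorem 5.** *Put $q_n=\lceil n\ln2\rceil+1$. There are a stationary uniformly mixing sequence, with continuous marginal and $\theta=1$, and numbers $t_n\to\infty$ such that $t_n\phi(q_n)\to0$, but $T_n^*$ is not geometric to depth $t_n$.*

Thus Theorem 1(i) is false for every $c>\ln2$. Taking $m_n=q_n/\ln2\sim n$ shows that it is also false for $c=\ln2$.

## 4 Examples

### 4.1 Moving minimum process

Let $X_i=\min(U_i,U_{i+1})$, where the $U_i$ are independent and uniform on $(0,1)$, and let $\rho_n=1/n$. All mixing coefficients vanish at lags $q\ge2$, so the mixing conditions imposed for (3) are met.

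**Proposition 6.** *This process has $\theta=1$, and (4) holds with $t_n=\infty$ and*
$$\lambda_n=n^{-1}-n^{-3/2}+O(n^{-2}).$$
*For $J_n\ge j_n$, the ratio in (3) tends to one uniformly on $[j_n,J_n]$ if and only if $J_n=o(n^{3/2})$. For each large fixed $n$, that ratio tends to infinity with $j$.*

### 4.2 Polynomial and exponential mixing rates

Let $\theta>0$ and $\rho_n=1/n$, so that depth $t_n$ corresponds to times up to $(1+o(1))nt_n/\theta$. Let $\beta>0$, let $\varepsilon>0$ be small, and let $w_n\to\infty$ arbitrarily slowly.

| Mixing rate | Depth always attained | Depth that can fail |
|---|---|---|
| $\alpha(q)=O(q^{-\beta})$ | $\beta\ln n-w_n$ | $(\beta+\varepsilon)\ln n$ |
| $r(q)=O(q^{-\beta})$ | $2\beta\ln n-w_n$ | $(2\beta+\varepsilon)\ln n$ |
| $\phi(q)=O(q^{-\beta})$ | $o(n^\beta)$ | $\varepsilon n^\beta$ |
| $\alpha(q)=O(e^{-\beta q})$ | $(\beta\ln2-\varepsilon)n$ | $(8\beta\ln2+\varepsilon)n$ |
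| $\phi(q)=O(e^{-\beta q})$ | $2^{(\beta-\varepsilon)n}$ | $4^{(\beta+\varepsilon)n}$ |

The middle column follows from Corollary 2 with $c$ close to $\ln2$, since $m_n\ge n$. The last column follows from Theorem 4. Take $K$ large in the first three rows, $K=4\ln2$ in the fourth, and $K$ close to $2\ln2$ in the fifth, with $\chi$ close to its upper bound.

## 5 Conclusions

Given an exponential limit law, the dependence at one lag $cm_n$ with $c<\ln2$ controls the relative accuracy of the geometric approximation far into the tail. The constant $\ln2$ is optimal. For polynomial rates of the three classical mixing coefficients, the resulting ranges are sharp to first order.

For exponential rates, we have found the order of the guaranteed depth under strong mixing and the order of its logarithm under uniform mixing. The exact constants in those two cases remain open. The converse results concern classes of processes, and we do not claim that (6) is necessary for an individual process.

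## 6 Appendix

### 6.1 Proof of Theorem 1

We write $q=q_n$, $S(j)=P\{T_n^*>j\}$, $H=-\ln S$, $p(j)=P\{T_n^*=j\}$ and $\nu(t)=\nu_n(q,t)$. By monotonicity, (2) implies
$$\sup_{j\ge0}|S(j)-e^{-j/m_n}|\to0.\tag{9}$$

**Lemma 7.** *Under the assumptions of Theorem 1, there are $\mu_n\to e^{-c}$ and constants $C_2,\delta>0$ and $\gamma,s_+\in(0,1)$, the constants depending only on $c$, such that the following holds for large $n$. If $j\ge0$ and $\nu(H(j))\le\delta$, then $S(j)>0$ and*
$$\frac12<\frac{S(j+q)}{S(j)}\le s_+,\qquad \left|\frac{S(j+q)}{S(j)}-\mu_n\right|\le C_2\big(\gamma^{j/q}+\nu(H(j))\big).\tag{10}$$

*Proof. Step 1: a renewal equation.* Fix $y\in\{0,\dots,q-1\}$. Let $Z_0$ be the indicator of $\{M_y\le u_n\}$. For $i\ge1$, let $Z_i$ indicate that the block $(y+(i-1)q,\,y+iq]$ contains no exceedance. Put
$$\sigma_i=2Z_i-1,\qquad s_k=EZ_0\cdots Z_k=S(y+kq),\qquad d_k=\nu(-\ln s_k).$$
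The $d_k$ are nondecreasing. By stationarity, $E\sigma_1\cdots\sigma_i=\pi_i$ for every $y$.

Substituting $Z_i=(1+\sigma_i)/2$ successively for $i=k,k-1,\dots,1$ gives
$$Z_0\cdots Z_k=\sum_{i=1}^k2^{-i}\,Z_0\cdots Z_{k-i}\;\sigma_{k-i+2}\cdots\sigma_k+2^{-k}Z_0\sigma_1\cdots\sigma_k,$$
where empty products equal one. Block $k-i+1$ is absent from the $i$th summand, and the product of signs has the form $2\cdot1_B-1$. Hence the covariance of $Z_0\cdots Z_{k-i}$ and $\sigma_{k-i+2}\cdots\sigma_k$ is bounded in modulus both by $2d_{k-i}s_{k-i}$ and by $2\alpha_n(q)$. Taking expectations,
$$v_k:=s_k-\sum_{i=1}^k2^{-i}\pi_{i-1}s_{k-i}=2^{-k}EZ_0\sigma_1\cdots\sigma_k+e_k,\tag{11}$$
where
$$|e_k|\le2\alpha_n(q),\qquad |e_k|\le2\sum_{l=0}^{k-1}2^{l-k}d_ls_l.\tag{12}$$

*Step 2: the zero of $\Psi_n$.* Put $s=e^{-c}\in(1/2,1)$ and take $y=0$ for the moment. For fixed $k$ we have $s_k\to s^k$ and $e_k\to0$. Equation (11) expresses $\pi_k$ through these quantities and $\pi_0,\dots,\pi_{k-1}$, so each $\pi_k$ converges by induction. Independent $Z_i$ with mean $s$ satisfy the limiting equations. Therefore $\pi_k\to(2s-1)^k$.

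Since $|\pi_k|\le1$, it follows that
$$\Psi_n(\zeta)\to\frac{1-s\zeta}{1-(s-\frac12)\zeta}$$
locally uniformly in $|\zeta|<2$. Fix $R\in(1/s,2)$, which is possible because $c<\ln2$. By Hurwitz's theorem, for large $n$ the function $\Psi_n$ has exactly one zero $1/\mu_n$ in $|\zeta|\le R$. This zero is simple, it is real by conjugation symmetry, and $\mu_n\to s$.

The function $Q(\zeta)=(1-\mu_n\zeta)/\Psi_n(\zeta)$ is thus analytic on that closed disc. On its boundary, $Q$ converges uniformly to $1-(s-\frac12)\zeta$, whose modulus is less than $2$. For large $n$, Cauchy's estimate bounds the Taylor coefficients of $Q$ by $|Q_i|\le2R^{-i}$.

Now let $y$ be arbitrary. Neither $\Psi_n$ nor $Q$ depends on it. By (11), $\sum v_k\zeta^k=\Psi_n(\zeta)\sum s_k\zeta^k$, so
$$s_k-\mu_ns_{k-1}=\sum_{i=0}^kQ_{k-i}v_i,\qquad k\ge1.$$
Using (12) and $\sum_{i=l}^kR^{i-k}2^{l-i}\le R^{l-k}/(1-R/2)$, we obtain
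$$|s_k-\mu_ns_{k-1}|\le C_1\Big(R^{-k}+\sum_{l=0}^{k-1}R^{l-k}d_ls_l\Big),\qquad C_1=\frac4{1-R/2}.\tag{13}$$

*Step 3: relative errors.* Choose $\eta>0$ so that $s_\pm=s\pm2\eta$ satisfy $1/R<s_-<s_+<1$. Put $\gamma=1/(Rs_-)<1$ and $C_2=C_1/(1-\gamma)$. Choose $k_0$ and $\delta>0$ with $C_2(\gamma^{k_0}+\delta)\le\eta$.

For large $n$ we have $|\mu_n-s|\le\eta$. By (9), for large $n$ and all $y$ we also have $s_0\ge s_-$ and $s_k/s_{k-1}\in[s_-,s_+]$ for $1\le k<k_0$.

We show by induction on $k\ge1$ that $d_{k-1}\le\delta$ implies
$$s_k/s_{k-1}\in[s_-,s_+],\qquad |s_k/s_{k-1}-\mu_n|\le C_2(\gamma^k+d_{k-1}).$$
As the $d_l$ are nondecreasing, the assertion is available for all smaller indices. It gives $s_{k-1}\ge s_-^k>0$ and $s_{k-1}\ge s_-^{k-l}s_l$ for $l<k$. Dividing (13) by $s_{k-1}$ yields
$$|s_k/s_{k-1}-\mu_n|\le C_1\Big(\gamma^k+d_{k-1}\sum_{l<k}\gamma^{k-l}\Big)\le C_2(\gamma^k+d_{k-1}).$$
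For $k\ge k_0$ this is at most $\eta$, so the ratio lies in $[s_-,s_+]$. For $k<k_0$ that inclusion is already known. Writing $j=y+(k-1)q$ gives (10). ∎

Define $\lambda_n=-q^{-1}\ln\mu_n$. Then $\lambda_n\sim1/m_n$.

*Proof of (iii).* By (9), there are integers $k_n\to\infty$ such that
$$\xi_n=\max_{j\le(k_n+1)q}|H(j)-\lambda_nj|\to0.$$
Let $j>(k_n+1)q$ and $\nu(H(j))\le\delta$. Lemma 7 applies at every $l\le j$. The logarithm is 2-Lipschitz on $[1/2,1]$, so
$$|H(l+q)-H(l)-\lambda_nq|\le2C_2\big(\gamma^{l/q}+\nu(H(l))\big).$$
Also $H(l+q)-H(l)\ge|\ln s_+|$, and hence
$$\nu(H(l))\le\frac1{|\ln s_+|}\int_{H(l)}^{H(l+q)}\nu(t)\,dt.$$
Sum over those $l=j-q,j-2q,\dots$ that exceed $k_nq$. This gives (7) with $\varepsilon_n=\xi_n+2C_2\gamma^{k_n}/(1-\gamma)$ and $C=2C_2/|\ln s_+|$.

*Proof of (ii).* By (5), $\nu(t_n+1)\to0$. Use (9) for bounded $j/q$ and (10) for large $j/q$. It follows that $S(j+q)/S(j)\to e^{-c}$ uniformly over $j$ with $H(j)\le t_n+1$.

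Fix $0<x<\ln2-c$, and put $q'=\lfloor(c+x)m_n\rfloor$ and $i=q'-q$. Since $\nu_n$ is nonincreasing in the lag, the same conclusions hold with $q'$ and $c+x$ in place of $q$ and $c$. If $H(j)\le t_n$, then $H(j+i)\le H(j+q')\le t_n+1$. Thus, uniformly over these $j$,
$$\frac{S(j+i)}{S(j)}=\frac{S(j+q')/S(j)}{S(j+i+q)/S(j+i)}\to e^{-x}.$$

We pass to point probabilities by monotonicity, in the spirit of Auer and Zweimüller (2023). By (1), for $j\ge i$,
$$S(j)-S(j+i)\le i\,p(j+1)\le S(j-i)-S(j).$$
Therefore, uniformly over $j\ge i$ with $H(j)\le t_n$,
$$\frac{1-e^{-x}}x-o(1)\le\frac{m_np(j+1)}{S(j)}\le\frac{e^x-1}x+o(1).$$
As $x$ can be arbitrarily small, the middle term tends to one uniformly over $j\ge\eta m_n$ with $H(j)\le t_n$, for every fixed $\eta>0$.

Apply this first with $t_n=2$. This is allowed because $\nu(2)\le e^2\alpha_n(q)\to0$, and $H(j)\le2$ for all $j\le m_n$ when $n$ is large. Letting $\eta\to0$ slowly gives $j_n=o(m_n)$ such that the convergence is uniform on $j_n-1\le j\le m_n$. For a general sequence $t_n$, the remaining values of $j$ are covered by $\eta=1$.

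*Proof of (i).* For finite $t_n$, (5) gives
$$\nu(t_n+2)\le e^3\nu(t_n-1)\le e^3\int_0^{t_n}\nu(t)\,dt.$$
For $t_n=\infty$, finiteness of the integral forces $\nu\equiv0$. So (6) implies $\nu(t_n+2)\to0$ and $\int_0^{t_n+2}\nu\to0$. By (iii),
$$H(j)-\lambda_nj\to0\quad\text{uniformly over }j\text{ with }H(j)\le t_n+2.\tag{14}$$

Suppose there is a least $j$ with $H(j)>t_n+1$. By (10),
$$H(j)\le H(j-1+q)\le H(j-1)+\ln2\le t_n+2,$$
so (14) gives $\lambda_nj>t_n$ for large $n$. Thus every $j\le t_n/\lambda_n$ has $H(j)\le t_n+1$. By (14), $S(j-1)\sim e^{-\lambda_nj}$ uniformly in this range. Part (ii), applied with $t_n+1$, now gives (4). ∎

### 6.2 Proof of Corollary 3

Theorem 1(ii) with $t_n=\infty$ covers all $j\ge j_n$. If $i_n\le j<j_n$, then (1) gives
$$0\le p(j)-p(j_n)\le P\Big\{X_1>u_n,\ \max_{j<l\le j_n}X_l>u_n\Big\}\le\rho_n\big(\phi_n(i_n)+j_n\rho_n\big)=o(\rho_n).$$
Since $p(j_n)\sim\theta\rho_n$ and $S(j_n)\to1$, both local assertions extend to these $j$.

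Finally, (7) gives $(1+C\phi_n(q_n))H(j)\ge\lambda_nj-\varepsilon_n$ for all $j$. The variables $T_n^*/m_n$ therefore have a common exponential tail bound for large $n$, and (2) implies convergence of their moments. ∎

### 6.3 Construction of the counterexamples

We perturb a Bernoulli sequence so that a very long run of zeros becomes slightly more likely to continue. The perturbation is a product of centred factors, and it disappears when any one of them is averaged out.

**Lemma 8.** *Let $n\ge2$, $\rho=1/n$ and $0<\kappa\le1/16$. Let $b$ and $\ell\ge3$ be integers with $z=(1-\rho)^b<1/2$, and put $L=\ell b$. In each of the cases (A) and (B) below, there is a stationary, pairwise independent 0–1 sequence $\{\omega_x\}_{x\in\mathbb Z}$ with mean $\rho$ whose mixing coefficients vanish at lags greater than $2L$. The probability $p^\circ(j)$ that its first 1 in $[1,\infty)$ occurs at $j$ satisfies*
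$$\frac{p^\circ(j)}{\rho(1-\rho)^{j-1}}\ \begin{cases}=1,&1\le j\le L-2b,\\ \ge1+\kappa(j-L-n)/L,&L\le j\le2L-2b.\end{cases}\tag{15}$$

*(A) The mixing coefficients vanish at lags greater than $2b$, and*
$$\alpha(1)\le(2z)^\ell,\qquad r(1)\le(2z)^{\ell/2},\qquad\phi(1)\le\frac{8\kappa}{\ell(1-2z)}.$$

*(B) For a given integer $k\ge2$ with $\ell\ge4kn^k$,*
$$\phi(1)\le\frac{n^k}{\ell(1-2z)},\qquad\phi(b+1)\le\frac{(2z)^k}{\ell(1-2z)}.$$

*Proof. Step 1: the perturbation.* Let $E_0$ denote expectation when the $\omega_x$ are independent Bernoulli variables with mean $\rho$. For a finite nonempty set $J$, let $O_J$ be the indicator that $\omega$ vanishes on $J$, and put
$$g_J=\frac{O_J-E_0O_J}{1-E_0O_J}.$$
Then $E_0g_J=0$ and $E_0|g_J|=2E_0O_J$. For a block $B$ of $b$ consecutive sites with last site $y$, consider three types of factor:
$$O_B,\qquad g_B,\qquad O_{B\setminus\{y\}}\,g_{\{y\}}.$$
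Each equals one when $\omega$ vanishes on $B$, and each has mean absolute value at most $2z$. The first two are bounded in modulus by $1$, and the third by $n$. We call $B$ the *test set* of a factor of the second type, and $\{y\}$ the test set of a factor of the third type.

A *window* $W$ is any interval of $L$ sites, divided into $\ell$ consecutive blocks. Let $f_W$ be $\kappa/L$ times a product of one factor per block. In case (A), all factors have the second type. In case (B), the first has the second type, the last $k$ have the third type, and the others have the first type. In both cases $W$ has at least three test sets, and averaging over any one of them annihilates $f_W$.

We claim that for every site $x$ and every configuration,
$$\sum_{W\ni x}|f_W|\le2\kappa\le1/8.\tag{16}$$
Windows with $|f_W|\le\kappa/L$ contribute at most $\kappa$, which settles case (A). In case (B), any other window has a 1 in its last $k$ blocks. The first such 1 is immediately preceded by at least $(\ell-k-1)b\ge L/2$ zeros. At most four sites within distance $L-1$ of $x$ carry a 1 with this property, and each lies in the last $k$ blocks of $kb$ windows. These windows contribute at most $4kb\,n^k\kappa/L\le\kappa$.

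*Step 2: the law.* For a finite interval $I$, put
$$D_I=\sum_{\mathcal W}\prod_{W\in\mathcal W}f_W,$$
where $\mathcal W$ ranges over families of pairwise disjoint windows in $I$. The empty family contributes one, so $E_0D_I=1$.

Positivity follows from the standard induction for hard-core partition functions (see Scott and Sokal, 2005). Fix the left end of $I$, and write $D_x$ for $D_I$ when the right end is $x$. Let $f_x=f_{(x-L,x]}$. Then $D_x=1$ until the interval contains a window, and afterwards
$$D_x=D_{x-1}+f_xD_{x-L}.$$
Suppose that $D_y\ge(1-2|f_y|)D_{y-1}>0$ for all $y<x$. Windows with $L$ consecutive right ends share a site, so (16) gives $D_{x-1}\ge\frac34D_{x-L}$. The recursion then yields the same inequality at $y=x$. Consequently $D_I>0$, and deleting at most $L$ sites from the right end of $I$ multiplies $D_I$ by at most $4/3<2$. The same argument applies at the left end.

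Disjoint windows involve independent coordinates, so for a finite set $J\subset I$,
$$E_0[D_I\mid\omega_J]=\sum_{\mathcal W}\prod_{W\in\mathcal W}E_0[f_W\mid\omega_J].\tag{17}$$
A factor vanishes unless $J$ meets every test set of its window. Thus (17) does not depend on $I$ once $I$ contains all windows that meet $J$. These densities are consistent and commute with translations, so they define a stationary law. We denote it by $P$, with expectation $E$.

The density (17) equals one if $|J|\le2$ or if $J$ is an interval of length at most $L-2b$. This gives the mean, pairwise independence and the first line of (15).

*Step 3: the hitting time.* Let $V(j)$ be the value of (17) for $J=[1,j]$ and $\omega_J=0$. The probability of no 1 in $[1,j]$ is $(1-\rho)^jV(j)$. Conditioning on zeros does not decrease the mean of any $O_{J'}$, so every factor in (17) is nonnegative here.

Let $L-1\le j\le2L-2b$. No family with two or more windows contributes. Each of the $j-L+1$ windows inside $[1,j]$ contributes $\kappa/L$. The windows that protrude from one end contribute a total $A\ge0$ that does not depend on $j$. Hence
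$$V(j)=1+A+\kappa(j-L+1)/L.$$
For $L\le j\le2L-2b$ it follows that
$$p^\circ(j)=(1-\rho)^{j-1}\big[V(j-1)-(1-\rho)V(j)\big]=\rho(1-\rho)^{j-1}\big[V(j)-\kappa n/L\big].$$
This proves the second line of (15).

*Step 4: past and future.* Let $Y$ and $Y'$ depend on finitely many coordinates in $(-\infty,0]$ and $[1,\infty)$, respectively. By approximation, such functions suffice for all the mixing bounds. Take $I=[-N,N]$ with $N$ large, and put
$$D^-=D_{[-N,0]},\quad D^+=D_{[1,N]},\quad D_x^-=D_{[-N,x-L]},\quad D_x^+=D_{[x+1,N]}.$$
At most one window of a family contains both $0$ and $1$. Therefore
$$D_I=D^-D^++\sum_{x=1}^{L-1}D_x^-f_xD_x^+.$$
Step 2 gives $D_x^\pm\le2D^\pm$, and then (16) gives $D_I\ge D^-D^+/2$. Let $\tilde P$ and $\tilde E$ refer to the density $D^-D^+$, under which past and future are independent. Then
$$\Delta(Y,Y'):=EYY'-\tilde EY\,\tilde EY'=\sum_{x=1}^{L-1}E_0\big[YY'D_x^-f_xD_x^+\big].\tag{18}$$

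The $x$th term vanishes if its window has a test set on which neither $Y$ nor $Y'$ depends. All windows in (18) lie in $(-L,L)$, which proves independence at lags greater than $2L$. In case (A), each of them has a test set inside $(-b,b]$, which proves independence at lags greater than $2b$. In case (B), each window with $x\le kb$ has a test set inside $[1,b]$. At lag $b+1$, therefore, only the terms with $x>kb$ remain.

*Step 5: the coefficients.* In case (A), for indicators $Y,Y'$, (18) gives $|\Delta|\le L\,E_0|f_W|\le\kappa(2z)^\ell$. Applying this also to $(Y,1)$ and $(1,Y')$ gives $\alpha(1)\le3\kappa(2z)^\ell$.

For the maximal correlation in case (A), note that $E_0g_B^2=z/(1-z)\le2z$. If $\tilde EY^2=\tilde EY'^2=1$, the Cauchy–Schwarz inequality gives
$$|\Delta|\le\sum_x\big(E_0[Y^2Y'^2D_x^-D_x^+]\big)^{1/2}\big(E_0[D_x^-f_x^2D_x^+]\big)^{1/2}\le h:=2\kappa(2z)^{\ell/2}.$$
Normalize also so that $\tilde EY=\tilde EY'=0$. Then $|EYY'|$, $|EY|$ and $|EY'|$ are at most $h$. Both variances under $P$ are at least $1/2$, because $D_I\ge D^-D^+/2$. Thus $r(1)\le2(h+h^2)\le(2z)^{\ell/2}$.

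For uniform mixing, in either case, let $h_x$ be the maximum of $E_0[\,|f_x|\mid\omega_y,\ y\le0]$. For a past event $A$ and $|Y'|\le1$, (18) gives
$$|\Delta(1_A,Y')|\le2\tilde P(A)\sum_xh_x\le4P(A)\sum_xh_x,$$
where the sum may be restricted to the terms of (18) that do not vanish. Take $Y'=1_B-\tilde P(B)$ for a future event $B$. Applying the bound to $A$ and to the whole space, we get
$$|P(B\mid A)-P(B)|\le8\sum_xh_x.$$

The window $(x-L,x]$ has $\lfloor x/b\rfloor$ complete blocks in $[1,\infty)$. Hence $h_x\le(\kappa/L)(2z)^{\lfloor x/b\rfloor}$ in case (A), and also in case (B) when $x>kb$. For the other $x$ in case (B), the bound holds with an extra factor $n^k$. Summing the geometric series gives the three bounds on $\phi$. ∎

We now superpose independent sequences living on separate scales, a familiar device for constructing examples in mixing theory. We use two published facts.

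* **(F1)** Each of the coefficients $\alpha(q)$, $r(q)$, $\phi(q)$ of a coordinatewise function of countably many independent sequences is at most the sum of the corresponding coefficients of those sequences (Bradley, 2005, Section 5).
* **(F2)** Let a stationary sequence be strongly mixing, and let $NP\{X_1>v_N\}\to\tau$. If
$$\lim_{k\to\infty}\limsup_{N\to\infty}N\sum_{2\le j\le N/k}P\{X_1>v_N,\ X_j>v_N\}=0,$$
then $P\{M_N\le v_N\}\to e^{-\tau}$ (Leadbetter et al., 1983, Theorem 3.4.1).

**Lemma 9.** *Fix $0<\eta\le1/4$ and $0<\kappa\le1/16$, and let $t_n\to\infty$. For infinitely many $n$, let $\omega^{(n)}$ be a sequence from Lemma 8 with $b=O(n)$ and $L\sim(1-2\eta)nt_n$. Choose $n_1<n_2<\cdots$ among these indices, increasing sufficiently fast. Put*
$$X_x=U_x+\max\big(\{0\}\cup\{i:\omega_x^{(n_i)}=1\}\big),$$
*where the $U_x$ are uniform on $(0,1)$, and these variables and the sequences $\omega^{(n_i)}$ are all independent. If $\{X_x\}$ is strongly mixing, then it has a continuous marginal and $\theta=1$, and for $\rho_n=1/n$ its hitting time is not geometric to depth $t_n$.*

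*Proof.* Requiring $n_{i+1}\ge2n_i$ makes the maximum finite almost surely. The sequence is stationary and pairwise independent, and its marginal is continuous. By (F2), $\theta=1$.

Let $n=n_i$, $\rho=1/n$ and $\rho'=\sum_{l>i}1/n_l$. The events $\{X_x>u_n\}$ and $\{\omega^{(n)}_x=1\}$ both have probability $\rho$. Both lie in $\{X_x>i\}$, whose probability is in $(\rho,\rho+\rho']$. Hence
$$|P\{T_n^*=j\}-p^\circ(j)|\le2j\rho'.$$
Choose $n_{i+1}$ so large that $L\rho'=o(\rho(1-\rho)^{2L})$. Then (15) holds for $P\{T_n^*=j\}$ along the subsequence, up to an additive $o(1)$.

Suppose that (4) holds with $\lambda_n\sim1/n$. Put $j'=\lfloor L/2\rfloor$ and $j''=\lfloor(1+\eta)L\rfloor$. Both eventually lie in $[j_n,t_n/\lambda_n]$, because $L/n\to\infty$ and $(1+\eta)(1-2\eta)<1$. The function
$$\Lambda(j)=\ln\frac{\lambda_ne^{-\lambda_nj}}{\rho(1-\rho)^{j-1}}$$
is affine, and $\Lambda(0)\to0$. By (4) and the first line of (15), $\Lambda(j')\to0$. Therefore $\Lambda(j'')\to0$. But (4) and the second line of (15) give $\liminf\Lambda(j'')\ge\ln(1+\kappa\eta)>0$, a contradiction. ∎

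### 6.4 Proof of Theorem 4

Choose $0<\eta\le1/4$ such that
$$\chi'=(1-2\eta)\big(1-(2\ln2)/K\big)>\chi.$$
For large $n$, use case (A) of Lemma 8 with $b=\lfloor Kn/2\rfloor$ and $\ell=\lfloor(1-2\eta)nt_n/b\rfloor$. Then $2z\to2e^{-K/2}<1$, and
$$(2z)^\ell=e^{-(\chi'+o(1))t_n}=o(e^{-\chi t_n}),\qquad \frac{8\kappa}{\ell(1-2z)}\le\frac{C_K\kappa}{t_n},$$
where $C_K$ depends only on $K$.

Fix $\kappa$ small enough. In each of the three cases, the relevant coefficient of $\omega^{(n)}$ at lag one is then at most $a(Kn)/2$ for infinitely many $n$. It vanishes at lags greater than $Kn$. Choose the $n_i$ among these indices as in Lemma 9, and also with $a(Kn_{i+1})\le a(Kn_i)/2$. By (F1), the coefficient of $\{X_x\}$ at lag $q$ is at most
$$\sum_{i:\,Kn_i\ge q}a(Kn_i)/2\le a(q).$$
In particular the sequence is strongly mixing, and Lemma 9 applies. ∎

### 6.5 Proof of Theorem 5

For $n\ge2$, take $b=\lceil n\ln2\rceil\le n$, so that $z<e^{-b/n}\le1/2$ and $q_n=b+1$. Choose integers $k\ge2$ and $\ell$ with
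$$(2z)^k\le\frac{1-2z}n,\qquad \ell\ge\frac{4kn^{k+1}}{1-2z}.$$
Use case (B) of Lemma 8 with $\kappa=1/16$, and put $t_n'=2L/n$. Then $t_n'\to\infty$ and $t_n'\le2\ell$. The coefficients $\phi^{(n)}$ of $\omega^{(n)}$ satisfy
$$\phi^{(n)}(1)\le1/n,\qquad t_n'\,\phi^{(n)}(q_n)\le2/n.$$

Form $\{X_x\}$ as in Lemma 9, with $\eta=1/4$ and depths $t_n'$. Require in addition that $q_{n_i}$ exceeds $2L$ for every earlier sequence $\omega^{(n_l)}$, and that $t'_{n_i}\sum_{l>i}1/n_l\le1/i$. By (F1),
$$t'_{n_i}\,\phi(q_{n_i})\le2/n_i+1/i\to0.$$
Since $\phi$ is nonincreasing, the sequence is uniformly mixing.

Put $t_n=t_n'$ for $n\in\{n_i\}$, and $t_n=\min\{n,\phi(q_n)^{-1/2}\}$ otherwise. Then $t_n\to\infty$ and $t_n\phi(q_n)\to0$. By Lemma 9, $T_n^*$ is not geometric to depth $t_n$. ∎

### 6.6 Proof of Proposition 6

At any level $u$ we have $P\{X_1>u,X_2>u\}=P\{X_1>u\}^{3/2}$. Together with 1-dependence, (F2) gives $\theta=1$. Theorem 1 applies with $m_n=n$ and $\nu_n(q_n,\cdot)\equiv0$. Thus (4) holds with $t_n=\infty$, and (7) gives $e^{-\lambda_n}=\lim_jS(j)^{1/j}$.

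Put $v=n^{-1/2}$. Then $S(j)$ is the probability that $j+1$ independent trials with success probability $v$ contain no two consecutive successes. Hence, for $j\ge2$,
$$S(j)=(1-v)S(j-1)+v(1-v)S(j-2).$$
So $e^{-\lambda_n}$ is the positive root of the characteristic equation, and $x=1-e^{-\lambda_n}$ is the smaller root of $x^2-(1+v)x+v^2=0$. This gives $\lambda_n=v^2-v^3+O(v^4)$.

It follows that $\lambda_n+\ln(1-1/n)\sim-n^{-3/2}$. The remaining assertions follow from (4) and Remark 1. ∎
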